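\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}

\newcommand{\Hil}{\mathcal H}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{The neighborhood lattice and the global Markov property\\ in stationary Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
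\maketitle

\begin{abstract}
For finitely many Gaussian variables, separation in the partial correlation graph implies conditional independence, and the sets of covariates giving the same regression form a lattice. We study these two facts for the standard infinite Gaussian graphical models: stationary conditional autoregressions on $\Z^d$ with finite neighborhoods and $N$ variables per site. We show that the lattice theorem holds for all such models and all responses if and only if $d\le2$ or $(d,N)=(3,1)$. We then show that the graphical interpretation itself can fail. For every $d\ge4$ there is a translation-invariant, nearest-neighbor, vector-valued Gaussian field with trivial tail that is not globally Markov: two sets of sites with no edge between them remain dependent given all the other sites. The construction uses a sum of Jacobians, which creates no edges in the graph but has a nonzero flux at infinity.
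\end{abstract}

\section{Introduction}

A Gaussian graphical model is useful because a local description, the zero pattern of the precision matrix, yields conclusions about arbitrary sets of variables. The basic result of this kind is the global Markov property: sets that are separated in the graph are conditionally independent given the separator \cite{Lau96}. Amini, Aragam and Zhou \cite{AAZ17} proved a counterpart for regression. The sets of covariates that give the same best linear predictor of a response form an interval under inclusion, the \emph{neighborhood lattice}, and its least element is the active set of the regression.

Many Gaussian models have infinitely many variables. The theory in \cite{AAZ17} is developed in a Hilbert space, and the lattice theorem is stated there to extend to infinite collections. The argument identifies the intersection of the spans of two sets of variables with the span of their common variables. For closed spans this is valid when the Gram matrix is bounded with a bounded inverse, but not in general. Thus the argument does not cover models with long-range dependence, such as the free field.

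In this paper we consider the most regular infinite models, the stationary \emph{conditional autoregressions} (CARs) on $\Z^d$ \cite{Roz67,Bes74,Mar88}. Their precision matrix is translation invariant and has finite range. No variable is determined by the others, the tail $\sigma$-field is trivial, and every finite set is conditionally independent of the rest of the field given its neighbors. One might expect the finite theory to carry over to them unchanged. We show that this depends on the dimension.

\subsection{Contributions of this work}

\begin{itemize}
\item We determine all pairs $(d,N)$ for which the lattice theorem holds for every CAR on $\Z^d$ with $N$ variables per site (Theorem~\ref{thm:threshold}). The counterexamples are explicit.
\item We give a spectral condition, valid in any dimension, that implies both the lattice theorem and the global Markov property (Theorem~\ref{thm:criterion} and Proposition~\ref{prop:markov}). Every scalar CAR in dimension at most three satisfies it.
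\item In every dimension $d\ge4$ we construct a nearest-neighbor CAR that is not globally Markov (Theorem~\ref{thm:gmp}).
\end{itemize}

\subsection{Overview of the main results}

Let $X$ be the scalar field on $\Z^4$ of Example~\ref{exa:symbols} below. We show that its closed linear span contains a random variable $h\neq0$ with the following property. At every site $n$, either $X(n)$ is uncorrelated with $h$, or $X(n)$ has coefficient zero in the regression of $h$ on the whole field. The whole field predicts $h$ perfectly, while the active set of this regression predicts nothing. No minimal set of covariates predicts $h$ perfectly. This cannot happen for any scalar CAR on $\Z^3$, however singular its spectral density.

The field of Theorem~\ref{thm:gmp} fails in a stronger sense. There is a set $C$ of sites, and there are two variables $X_a$ and $X_b$ at fixed sites, such that every lattice path between these sites meets $C$ and yet
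\[
\lim_{R\to\infty}\operatorname{Cov}\big(X_a,X_b\mid X_{C\cap[-R,R]^d}\big)\neq0 .
\]
So the failure is present in all large finite observation windows.

The idea is as follows. For compactly supported $a$ and $b$, the Jacobian $\partial_1a\,\partial_2b-\partial_2a\,\partial_1b$ integrates to zero. Such a term in an energy density therefore creates no edge between $a$ and $b$. For functions that decay slowly, however, a sum of Jacobians can be positive at every point. We use such a sum to cancel the rest of the energy density. The result is a configuration of finite energy that consists of two non-adjacent parts of infinite energy, which is incompatible with conditional independence.

\subsection{Related work}

The lattice theorem of \cite{AAZ17} was extended to finite compositional graphoids in \cite{AAZ22}. Montague and Rajaratnam \cite{MR15} studied Markov properties of infinite collections. They showed that the assumptions of the finite theory are insufficient, and proved that the Markov properties are equivalent for Gaussian processes under two-sided eigenvalue bounds and a covariance decay condition. Our positive results allow unbounded spectral densities, and our negative results concern stationary models of finite range.

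The global Markov property has a long history in statistical mechanics. It holds, for example, for the maximal states of attractive systems \cite{Fol80,Gol80}. The conjecture that it holds for all extremal Gibbs states was disproved by Kessler \cite{Kes85} and Israel \cite{Isr86}, and translation-invariant extremal counterexamples are known; see the survey \cite{ELP20}. We know of no earlier counterexample among tail-trivial stationary Gaussian fields of finite range.

Our general tools are essentially known. Condition (b) of Proposition~\ref{prop:equiv} is called hereditary completeness \cite{Mar70,BBB13}, and its relation to intersections of spans is due to Plans and Reyes \cite{PR83}. Proposition~\ref{prop:markov}(b) is part of the reproducing kernel criterion for the Markov property \cite{Pit71,Kun79}. The chain in Lemma~\ref{lem:chain} is modeled on the non-stationary banded example of Larson and Wogen \cite{LW90}. The use of a slowly decaying solution of a system with variable coefficients in Theorem~\ref{thm:gmp} was suggested by De Giorgi's counterexample in elliptic regularity \cite{DG68}.

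\section{Preliminaries}

\subsection{Notation}

Throughout, $V$ is a countable set of nodes, $d$ is the dimension of the lattice, and $[N]=\{1,\dots,N\}$. For points of $\Z^d$ or $\R^d$, $|\cdot|$ is the maximum norm. The symbol $\|\cdot\|$ denotes a Euclidean or Hilbert norm. Integrals in the frequency $\xi$ are over the torus $[-\pi,\pi]^d$ with normalized measure, and $\hat c(\xi)=\sum_nc(n)e^{-\ii n\cdot\xi}$. We write $f\lesssim g$ if $f$ is at most a constant times $g$, with a constant that does not depend on the scale or the point. For matrices this refers to the order of quadratic forms.

\subsection{Graphical models in a Hilbert space}

Let $(x_v)_{v\in V}$ be vectors with closed linear span $\Hil$, a real Hilbert space. For $S\subset V$ let $\Hil_S$ be the closed span of $\{x_v:v\in S\}$, let $P_S$ be the projection onto it, and put $P_S^\perp=I-P_S$. For disjoint $A,B,C$ we write $A\perp B\mid C$ if $P_AP_C^\perp P_B=0$. For Gaussian variables this is conditional independence. In place of a positive definite Gram matrix we assume:
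\begin{equation}\label{eq:A}
\text{there are $y_v\in\Hil$, with dense span, such that $\ip{x_u,y_v}=1\{u=v\}$.}\tag{A}
\end{equation}
For a Gaussian field, \eqref{eq:A} says that no variable is determined by the others and that the tail is trivial. An element $h\in\Hil$ is determined by either of the sequences
\[
\beta_v(h)=\ip{h,y_v},\qquad \phi_v(h)=\ip{h,x_v}.
\]
We call $\beta(h)$ the \emph{coefficients} and $\phi(h)$ the \emph{profile} of $h$, and write $\Dc$ for the set of all profiles. Note that $h\in\Hil_S$ implies $\supp\beta(h)\subset S$.

Put $\Gamma_{uv}=\ip{y_u,y_v}$. The \emph{partial correlation graph} (PCG) joins $u\ne v$ if $\Gamma_{uv}\ne0$. The residuals of $x_u$ and $x_v$ given all other variables form the dual basis of $y_u,y_v$ in the plane these two span. Hence $u$ and $v$ are non-adjacent exactly when $u\perp v\mid V\setminus\{u,v\}$, in agreement with \cite{AAZ17}. The collection is \emph{globally Markov} if $A\perp B\mid C$ whenever $C$ separates $A$ from $B$ in the PCG. If all degrees are finite, then $y_v=\sum_u\Gamma_{vu}x_u$, because both sides have the same coefficients. In that case
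\begin{equation}\label{eq:beta}
\beta(h)=\Gamma\phi(h).
\end{equation}

\subsection{Conditional autoregressions}

\begin{defn}[CAR]
A \emph{symbol} is a finite sum $p(\xi)=\sum_{n\in\Z^d}\Gamma(n)e^{-\ii n\cdot\xi}$, with real $N\times N$ matrices $\Gamma(n)$, such that $p(\xi)$ is Hermitian and positive semidefinite and $\int\tr p^{-1}<\infty$. The associated CAR is the centered stationary $\R^N$-valued Gaussian field with
\[
\operatorname{Cov}(X(n),X(m))=\int e^{\ii(n-m)\cdot\xi}\,p(\xi)^{-1}\,d\xi .
\]
It is \emph{nearest-neighbor} if $\Gamma(n)=0$ unless $n\in\{0,\pm e_1,\dots,\pm e_d\}$.
\end{defn}

We regard a CAR as a collection indexed by $V=\Z^d\times[N]$. It is an extremal Gibbs measure for the quadratic interaction $\Gamma$; see \cite[Ch.~13]{Geo11} for background. The following standard description is proved in Appendix~\ref{app:spectral}.

\begin{lem}\label{lem:spectral}
A CAR satisfies \eqref{eq:A}, with $\Gamma_{(n,i),(m,j)}=\Gamma(n-m)_{ij}$. A real sequence $\phi$ lies in $\Dc$ if and only if it is the sequence of Fourier coefficients of some $\hat\phi\in L^1$ with
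\[
\Ec(\phi):=\int\hat\phi^*p\,\hat\phi<\infty .
\]
Moreover, $\|h\|^2=\Ec(\phi(h))$.
\end{lem}

We call $\Ec$ the \emph{energy}. For finitely supported $\phi$ it equals $\sum_{u,v}\Gamma_{uv}\phi_u\phi_v$.

\section{General results on neighborhood lattices}

\subsection{The lattice property}

\begin{defn}[Lattice property]
For a response $z\in\Hil$ and $S\subset V$, let
\[
\Tc_z(S)=\{T\subset V:\ P_Tz=P_Sz\}.
\]
The collection has the \emph{lattice property} if every $\Tc_z(S)$ is an interval $[m,M]=\{T:m\subset T\subset M\}$.
\end{defn}

For $z=x_j$ and $j\notin S$, this is the family $\Tc_j(S)$ of \cite{AAZ17}. A general response also fits that framework. Indeed, one can adjoin a node $x_0=z+\varepsilon$, where $\varepsilon\ne0$ is orthogonal to $\Hil$. The enlarged collection satisfies \eqref{eq:A}, and $\Tc_0(S)=\Tc_z(S)$.

\begin{lem}\label{lem:dichotomy}
Assume \eqref{eq:A}. Let $f=P_Sz$, and let $m=\supp\beta(f)$ be the active set. If $f\in\Hil_m$, then $\Tc_z(S)$ is an interval with least element $m$. Otherwise $\Tc_z(S)$ has no minimal element and is not closed under pairwise intersections.
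\end{lem}

\begin{prop}\label{prop:equiv}
Under \eqref{eq:A}, the following are equivalent:
\begin{itemize}
\item[(a)] the lattice property holds;
\item[(b)] $h\in\Hil_{\supp\beta(h)}$ for every $h\in\Hil$;
\item[(c)] if $\beta(h)$ and $\phi(h)$ have disjoint supports, then $h=0$.
\end{itemize}
\end{prop}

\subsection{The dimension threshold}

\begin{thm}\label{thm:threshold}
Every CAR on $\Z^d$ with $N$ variables per site has the lattice property if and only if $d\le2$ or $(d,N)=(3,1)$.
\end{thm}

The positive half follows from a criterion that limits the concentration of the spectral measure.

\begin{thm}\label{thm:criterion}
A CAR has the lattice property if
\begin{equation}\label{eq:criterion}
\sup_{\xi_0}\int_{|\xi-\xi_0|\le r}\tr p(\xi)^{-1}\,d\xi\;\lesssim\;r^{d-2}\log(1/r),\qquad 0<r\le\tfrac12 .
\end{equation}
\end{thm}

For instance, \eqref{eq:criterion} holds when $d\ge3$ and the least eigenvalue of $p$ is bounded below by a multiple of the squared distance to a finite set. The negative half of Theorem~\ref{thm:threshold} uses the following two symbols.

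\begin{exa}\label{exa:symbols}
Let $\delta_1=(e^{6\ii\xi_1}-1)/6$, and $\delta_l=e^{\ii\xi_l}-1$ for $l\ge2$. With $(\kappa_1,\dots,\kappa_4)=(1,-\frac12,\frac12,-1)$, put
\begin{equation}\label{eq:symbol}
p=\Big(\sum_{l=1}^d|\delta_l|^2\Big)^2I+\sum_{i=1}^4q_i\prod_{l\ne i}(\cos\xi_1-\kappa_l)^2 .
\end{equation}
For $(d,N)=(4,1)$ take $q_i=|\delta_i|^2$. For $(d,N)=(3,2)$ define $q_i$ by
\[
v^*q_iv=|\delta_\mu v_1-\delta_\nu v_2|^2+|\delta_\mu v_2|^2+|\delta_3|^2\|v\|^2,\qquad v\in\mathbb C^2,
\]
where $(\nu,\mu)=(1,2)$ for odd $i$ and $(\nu,\mu)=(2,1)$ for even $i$. In both cases $p$ is singular at six points. The singularities are anisotropic, with orientations that vary from point to point.
\end{exa}

\section{Separation in the PCG}

We first relate the global Markov property to lattices and to profiles.

\begin{prop}\label{prop:markov}
Assume \eqref{eq:A} and that all degrees in the PCG are finite.
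\begin{itemize}
\item[(a)] If the collection is not globally Markov, then for some node $j$ and some $S\not\ni j$ the family $\Tc_{x_j}(S)$ has no minimal element and is not closed under pairwise intersections. In particular, the lattice property implies the global Markov property.
\item[(b)] Let $A,B,C$ partition $V$, with $A\perp B\mid C$. If $\phi\in\Dc$ vanishes on $C$, then $\phi1_A\in\Dc$.
\end{itemize}
\end{prop}

Thus every CAR with $d\le2$ or $(d,N)=(3,1)$ is globally Markov. Our main result is that this fails from dimension four on.

\begin{thm}\label{thm:gmp}
There is an $N$ such that, for every $d\ge4$, some nearest-neighbor $\R^N$-valued CAR $X$ on $\Z^d$ has the following property. There is a partition $A,B,C$ of $\Z^d$ in which no site of $A$ is a nearest neighbor of a site of $B$, but $X_A$ and $X_B$ are not conditionally independent given $X_C$.
\end{thm}

Here $C\times[N]$ separates $A\times[N]$ from $B\times[N]$ in the PCG. So the field is not globally Markov, either in the sense of graphical models or in the sense of Gibbs measures. By Proposition~\ref{prop:markov}(a), the lattice theorem then fails with one of the field's own variables as the response.

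\section{Discussion}

Stationarity, finite range and tail triviality do not suffice for the usual reading of a Gaussian graph. Some control of the spectral singularities is also needed, and \eqref{eq:criterion} provides it. All our counterexamples are critical: replacing $p$ by $p+\epsilon I$ restores both properties for any $\epsilon>0$.

Theorem~\ref{thm:threshold} is a complete classification for the lattice property. For the global Markov property we leave open multivariate fields in dimension three, and fields with small $N$, in particular scalar fields, in dimension four and higher. The number $N$ in Theorem~\ref{thm:gmp} is large and we have not tried to reduce it. The sets $A$ and $B$ in our construction are interwoven. It would be interesting to know whether a sufficiently thick separator always gives conditional independence.

\section{Proofs of the main results}

\subsection{Proofs of the general statements}

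\paragraph{Proof of Lemma~\ref{lem:dichotomy}.}
Let $M=\{v:\ip{z-f,x_v}=0\}$. Then $T\in\Tc_z(S)$ if and only if $T\subset M$ and $f\in\Hil_T$. The second condition forces $m\subset T$. So if $f\in\Hil_m$, then $\Tc_z(S)=[m,M]$.

Suppose that $f\notin\Hil_m$. Let $T\in\Tc_z(S)$, and let $F\subset T\setminus m$ be finite. If finite combinations of the $x_v$, $v\in T$, converge to $f$, then their coefficients on $F$ converge to zero. Hence $T\setminus F\in\Tc_z(S)$. Since $T\ne m$, the set $T$ is not minimal. Applying this with $T=S$, we can choose inductively disjoint finite sets $F_k\subset S\setminus m$ such that $f$ is within $1/k$ of $\Hil_{m\cup F_k}$. The sets $m\cup\bigcup_kF_{2k}$ and $m\cup\bigcup_kF_{2k+1}$ belong to $\Tc_z(S)$, and their intersection $m$ does not. \qed

\paragraph{Proof of Proposition~\ref{prop:equiv}.}
Lemma~\ref{lem:dichotomy} shows that (b) implies (a) and, with $z=h$ and $S=V$, that (a) implies (b). Let $m=\supp\beta(h)$. If $\phi(h)$ vanishes on $m$, then $h\perp\Hil_m$, so (b) implies (c). For any $h$, the vector $h-P_mh$ has coefficients supported in $m$ and a profile that vanishes on $m$. So (c) implies (b). \qed

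\paragraph{Proof of Proposition~\ref{prop:markov}.}
(a) Suppose that $C$ separates $A$ from $B$ and that $A\perp B\mid C$ fails. After enlarging $A$ and $B$, we may assume that $A,B,C$ partition $V$ and that no edge joins $A$ to $B$. Choose $j\in A$ such that $P_C^\perp x_j$ is not orthogonal to $\Hil_B$, and let $f=P_{B\cup C}x_j$. Then $f\notin\Hil_C$. The profile of $x_j-f$ is supported in $A$, so by \eqref{eq:beta} its coefficients vanish on $B$. Therefore $\supp\beta(f)\subset C$, and the second case of Lemma~\ref{lem:dichotomy} applies with $S=B\cup C$.

(b) Let $E_A$ and $E_B$ be the closures of $P_C^\perp\Hil_A$ and $P_C^\perp\Hil_B$. They are orthogonal, and their sum is $\Hil_C^\perp$. We have $\phi=\phi(h)$ for some $h\in\Hil_C^\perp$. Write $h=h_A+h_B$ with $h_A\in E_A$ and $h_B\in E_B$. Then $h_A\perp\Hil_{B\cup C}$ and $h_B\perp\Hil_{A\cup C}$, so $\phi(h_A)=\phi1_A$. \qed

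\subsection{Proof of Theorem~\ref{thm:criterion}}

We first show that every $\phi\in\Dc$ satisfies, for large integers $R$,
\begin{equation}\label{eq:growth}
\sum_{|n|\le R}\|\phi(n)\|^2\lesssim R^2\log R .
\end{equation}
The Fej\'er kernel $K(\xi)=\sum_n\prod_l(1-|n_l|/2R)_+e^{\ii n\cdot\xi}$ satisfies $0\le K\lesssim R^d\prod_l(1+R|\xi_l|)^{-2}$. Divide the torus into cubes $Q$ of side $2\pi/R$. The bound on $K/R^d$ is summable over these cubes, uniformly in $R$. Therefore
\[
\sum_{|n|\le R}\|\phi(n)\|^2\lesssim\iint K(\xi-\xi')\,\|\hat\phi(\xi)\|\,\|\hat\phi(\xi')\|\lesssim R^d\sum_Q\Big(\int_Q\|\hat\phi\|\Big)^2 .
\]
By the Cauchy--Schwarz inequality, $(\int_Q\|\hat\phi\|)^2\le\int_Q\tr p^{-1}\cdot\int_Q\hat\phi^*p\hat\phi$. Now \eqref{eq:criterion} gives \eqref{eq:growth}.

We verify Proposition~\ref{prop:equiv}(c). Let $\phi=\phi(h)$ satisfy $\phi_v(\Gamma\phi)_v=0$ for all $v$. For a finitely supported function $\chi$ of the site, the usual localization identity gives
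\begin{align*}
\Ec(\chi\phi)&=\sum_v\chi_v^2\phi_v(\Gamma\phi)_v-\frac12\sum_{u,v}\Gamma_{uv}(\chi_u-\chi_v)^2\phi_u\phi_v\\
&\le\frac12\sum_{u,v}|\Gamma_{uv}|(\chi_u-\chi_v)^2\phi_u^2 .
\end{align*}
Let $\chi_k$ be $2^{-k}$-Lipschitz, equal to $1$ for $|n|\le2^k$ and to $0$ for $|n|\ge2^{k+1}$. For large $k_0$ and much larger $k_1$, take
\[
\chi=\frac1\sigma\sum_{k=k_0}^{k_1}\frac{\chi_k}{k},\qquad\sigma=\sum_{k=k_0}^{k_1}\frac1k .
\]
Since $\Gamma$ has finite range, \eqref{eq:growth} gives $\Ec(\chi\phi)\lesssim\sum_{k=k_0}^{k_1}(\sigma k2^k)^{-2}\,4^kk=1/\sigma$. If the site of $v$ has norm at most $2^{k_0}$, then $|\phi_v|=|(\chi\phi)_v|\le\|x_v\|\,\Ec(\chi\phi)^{1/2}$. Letting $k_1\to\infty$ gives $\phi_v=0$. As $k_0$ is arbitrary, $h=0$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

\paragraph{The positive cases.}
We check \eqref{eq:criterion}. If $p(\xi_0)v=0$ with $v\ne0$, then $v^*p(\xi)v\lesssim|\xi-\xi_0|^2$, so $\tr p^{-1}\gtrsim|\xi-\xi_0|^{-2}$. For $d\le2$ this is not integrable. Hence $p^{-1}$ is bounded in these dimensions.

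Let $(d,N)=(3,1)$, and consider a zero of $p$. Suppose that the Hessian there has rank at most one. Choose linear coordinates $(s,\zeta)\in\R\times\R^2$ centered at the zero, such that the plane $s=0$ lies in the kernel of the Hessian. Then $\partial_sp(0,\zeta)=O(|\zeta|^2)$, and $p(0,\zeta)=O(|\zeta|^4)$ because $p\ge0$. Thus $p\lesssim s^2+|\zeta|^4$, which contradicts the integrability of $1/p$.

So the rank is at least two. By the analytic Morse lemma with parameters, there are local coordinates $(s,t)\in\R^2\times\R$ in which $p=\|s\|^2+g(t)$, with $g\ge0$ analytic. Integrability excludes $g\equiv0$, so $g(t)\gtrsim t^{2m}$ near $0$ for some $m$. The integral of $1/p$ over a disc of radius $r$ in $s$ is at most $\pi\log(1+r^2/g(t))\lesssim\log(1/|t|)$. Integrating over an interval of length $r$ in $t$ gives $O(r\log(1/r))$. The zeros are isolated, hence finite in number, and \eqref{eq:criterion} follows.

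\paragraph{A chain of junctions.}
Failure of the lattice property persists when independent variables are added. We can increase $N$ by adding white noise, and $d$ by stacking independent copies. It therefore suffices to treat the two symbols of Example~\ref{exa:symbols}.

Let $c=2\cos(2\pi n_1/3)$ and $\varepsilon=(-1)^{n_1}$. Define $6$-periodic functions of $n_1$ by
\begin{align*}
(f_0,f_1,f_2,f_3)&=(1,\,-c/2,\,-\varepsilon c/2,\,-\varepsilon/2),& f_{k+4}&=-f_k/2,\\
(f_0^*,f_1^*,f_2^*,f_3^*)&=(1,\,-c,\,-\varepsilon c,\,-2\varepsilon),& f^*_{k+4}&=-2f^*_k .
\end{align*}
From $(c+1)(c-2)=0$ and $\varepsilon^2=1$ we obtain
\begin{equation}\label{eq:junction}
(f_{k-1}+f_k)(f_k^*-f_{k-1}^*)=0 .
\end{equation}
The functions $f_{k-1}^*(f_{k-1}+f_k)$ are uniformly bounded and have mean $1$ over a period. Also $f_k^2\lesssim2^{-k/2}$ and $(f_k^*)^2\lesssim2^{k/2}$.

\begin{lem}\label{lem:chain}
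Let $X$ be a CAR with first component $X_1$. For $k\ge k_0$, let $J_k$ be disjoint finite sets of sites, and let $\rho_k$ be a probability vector on $J_k$ under which $n_1\bmod 6$ is asymptotically uniform. Let $\phi^k$ be a finitely supported profile whose first component equals $f_k$ on $J_k\cup J_{k+1}$ and vanishes on every other $J_l$. Put
\[
g_k=\sum_nf_k^*(n)\,\big(\rho_k(n)-\rho_{k+1}(n)\big)\,X_1(n).
\]
If $\sum_k\Ec(\phi^k)^{1/2}<\infty$ and $\sum_k\|g_k\|<\infty$, then the lattice property fails.
\end{lem}

\begin{proof}
There is an $h\in\Hil$ with profile $\phi=\sum_k\phi^k$. For $k>k_0$, the first component of $\phi$ equals $f_{k-1}+f_k$ on $J_k$. The variables $\sum_{k_0\le k<K}g_k-\sum_nf^*_{k_0}\rho_{k_0}X_1$ converge to some $g\in\Hil$ as $K\to\infty$. Their coefficients lie in the first component and equal
\[
\sum_{k_0<k<K}\rho_k(f_k^*-f_{k-1}^*)-\rho_Kf^*_{K-1}.
\]
By \eqref{eq:junction}, $\beta(g)$ and $\phi$ have disjoint supports, so $h\perp\Hil_{\supp\beta(g)}$. By \eqref{eq:junction} again,
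\[
\ip{g,h}=-\lim_{K\to\infty}\sum_n\rho_Kf_{K-1}^*(f_{K-1}+f_K)=-1 .
\]
So Proposition~\ref{prop:equiv}(b) fails for $g$.
\end{proof}

\paragraph{Setup common to the two symbols.}
The matrix \eqref{eq:symbol} is singular only on the sets $Z_i=\{\cos\xi_1=\kappa_i,\ \xi_2=\dots=\xi_d=0\}$. The functions $\delta_l$ are invariant under translation by these points. For $\xi_0\in Z_i$,
\begin{equation}\label{eq:local}
p(\xi_0+\eta)\lesssim q_i(\eta)+|\eta|^4I,\qquad\text{and the reverse bound holds for small $\eta$,}
\end{equation}
because the other three terms of the sum in \eqref{eq:symbol} are $O(|\eta|^4)$. To step $k$ we attach the index $i=1+(k\bmod4)$. Then $f_k$ and $f_k^*$ are combinations of at most two characters, with frequencies in $Z_i$.

Fix three smooth functions of compact support. The function $\chi$ equals $1$ on $[-1,1]$. The function $\omega$ equals $1$ on $[0.9,2.1]$ and vanishes outside $[0.8,2.2]$. The function $\varpi\ge0$ is nonzero and supported in $[1,2]$. Below we choose points $o_k\in\R^d$, starting from $o_0=(1,\dots,1)$, whose coordinates are all comparable to a number $R=R_k$. Let $J_k$ be the set of sites in $\prod_l[o_{k,l},2o_{k,l}]$, let $\rho_k(n)$ be proportional to $\prod_l\varpi(n_l/o_{k,l})$, and let $k_0$ be large.

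For any smooth $g$ of compact support, Poisson summation gives
\begin{equation}\label{eq:bump}
\Big|\sum_{m\in\Z}g(m/L)e^{-\ii m\eta}\Big|\lesssim L(1+L|\eta|)^{-10},\qquad L\ge1,\quad|\eta|\le\pi .
\end{equation}
Suppose that $o_k$ and $o_{k+1}$ differ only in the coordinates of a set $\Lambda$. Both $\rho_k$ and $\rho_{k+1}$ are products of probability vectors supported within $O(R)$ of the origin, so \eqref{eq:bump} gives
\begin{equation}\label{eq:rho}
|\hat\rho_k(\eta)-\hat\rho_{k+1}(\eta)|\lesssim R\sum_{l\in\Lambda}|\eta_l|\,(1+R|\eta|)^{-9}.
\end{equation}
Moreover,
\[
\|g_k\|^2\lesssim2^{k/2}\sum_{\xi_0\in Z_i}\int|\hat\rho_k(\eta)-\hat\rho_{k+1}(\eta)|^2\tr p(\xi_0+\eta)^{-1}\,d\eta .
\]
Once $\tr p^{-1}$ is known to be integrable, the part of this integral outside a fixed neighborhood of $\eta=0$ is $O(R^{-16})$. So only small $\eta$ need be considered.

\paragraph{The case $(d,N)=(4,1)$.}
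The function $1/(\eta_i^2+|\eta|^4)$ is integrable, since integration in $\eta_i$ leaves an inverse square in three variables. So $p$ is a symbol. Obtain $o_{k+1}$ from $o_k$ by multiplying coordinate $i$ by $3$, and let $R=3^{k/4}$. Put
\[
\phi^k(n)=f_k(n)\,\chi(n_i/R^2)\prod_{l\ne i}\omega(n_l/o_{k,l}).
\]
Steps $k-1$ and $k+1$ change coordinates other than $i$. Hence $\phi^k$ equals $f_k$ on $J_k\cup J_{k+1}$ and vanishes on the other boxes. By \eqref{eq:local} and \eqref{eq:bump},
\[
\Ec(\phi^k)\lesssim2^{-k/2}\,R^{-4}\,R^5=(3/4)^{k/4}.
\]
By \eqref{eq:rho} and the bound $1/p\lesssim\eta_i^{-2}$, we have $\|g_k\|^2\lesssim2^{k/2}R^2R^{-4}=(2/3)^{k/2}$. So Lemma~\ref{lem:chain} applies.

\paragraph{The case $(d,N)=(3,2)$.}
Let $\varrho^2=\eta_1^2+\eta_2^2$. The matrix $\big(\begin{smallmatrix}\delta_\mu&-\delta_\nu\\0&\delta_\mu\end{smallmatrix}\big)$ has determinant $\delta_\mu^2$ and norm $O(\varrho)$. So for small $\eta$,
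\begin{equation}\label{eq:plate}
\tr p^{-1}\lesssim\frac1{\eta_3^2+\eta_\mu^4/\varrho^2+\varrho^4},\qquad\int\tr p^{-1}\,d\eta_3\lesssim\frac1{\eta_\mu^2/\varrho+\varrho^2}.
\end{equation}
In polar coordinates, the integral of the last expression is $\iint(\sin^2\vartheta+\varrho)^{-1}d\vartheta\,d\varrho\lesssim\int\varrho^{-1/2}d\varrho<\infty$. So $p$ is a symbol.

Obtain $o_{k+1}$ from $o_k$ by multiplying coordinate $\mu$ by $3$ and coordinate $3$ by $\sqrt3$, and let $R=3^{k/2}$. Let $\Delta_l$ be the difference operator with symbol $\delta_l$, and put
\[
\phi^k=f_k\cdot(\Delta_\nu\Psi,\Delta_\mu\Psi),\qquad\Psi(n)=n_\nu\,\omega(n_\nu/o_{k,\nu})\,\chi(n_\mu/R^{3/2})\,\chi(n_3/R^2).
\]
Steps $k-1$ and $k+1$ change coordinate $\nu$. Hence $\phi^k$ equals $(f_k,0)$ on $J_k\cup J_{k+1}$ and vanishes on the other boxes. The first square in $q_i$ vanishes on the vector $(\delta_\nu,\delta_\mu)$, so
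\[
\Ec(\phi^k)\lesssim2^{-k/2}\int\big(\eta_\mu^4+(\eta_3^2+|\eta|^4)|\eta|^2\big)|\hat\Psi|^2\lesssim2^{-k/2}\,R^{-6}\,R^{13/2}=(3/4)^{k/4}.
\]
By \eqref{eq:plate}, $\eta_3^2\tr p^{-1}\lesssim1$ and $\int\eta_\mu^2\tr p^{-1}d\eta_3\lesssim\varrho$. With \eqref{eq:rho} this gives $\|g_k\|^2\lesssim2^{k/2}R^2R^{-3}=(2/3)^{k/2}$. Lemma~\ref{lem:chain} applies again, and the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:gmp}}

By stacking independent copies, it suffices to take $d=4$. Call a CAR \emph{entangled} if its components can be divided into a first and a second kind, and there is a $\Phi\in\Dc$ whose parts $\Phi_A$ and $\Phi_B$ in the two kinds satisfy:
\begin{itemize}
\item[(i)] no edge of the PCG joins $\supp\Phi_A$ to $\supp\Phi_B$;
\item[(ii)] $\Phi_A\notin\Dc$.
\end{itemize}
By Proposition~\ref{prop:markov}(b), an entangled CAR is not globally Markov. The passage to nearest neighbors and whole sites is given by the next lemma, which is proved in Appendix~\ref{app:nn}.

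\begin{lem}\label{lem:nn}
If there is an entangled CAR on $\Z^4$, then Theorem~\ref{thm:gmp} holds for $d=4$.
\end{lem}

We construct an entangled CAR from two lemmas. Fix $\theta=15/8$. We will use that $7/2<2\theta<4$.

\begin{lem}[A positive sum of Jacobians]\label{lem:jacobian}
There are functions $F_i,G_i:\R^4\to\R$, $i\in[16]$, and for each $i$ an ordering $(\lambda,\mu,\nu,\nu')$ of the four coordinates, with the following properties.
\begin{itemize}
\item[(a)] $F_i$ does not depend on $t_\nu$, and $G_i$ does not depend on $t_{\nu'}$. As functions of their three remaining variables, both are continuous, piecewise affine with finitely many pieces, and supported in $[-32,32]^3$. Both vanish where $\max(|t_\lambda|,|t_\mu|)\le1/8$.
\item[(b)] With $F_{i,k}(t)=2^{(1-\theta)k}F_i(2^{-k}t)$ and $G_{i,k}(t)=2^{(1-\theta)k}G_i(2^{-k}t)$,
\begin{equation}\label{eq:positive}
\sum_{k\in\Z}\sum_i\big(\partial_\lambda F_{i,k}\,\partial_\mu G_{i,k}-\partial_\mu F_{i,k}\,\partial_\lambda G_{i,k}\big)>0\quad\text{almost everywhere.}
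\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
For each $l_0\in[4]$ choose a product $m(t)=\prod_lm_l(t_l)$ of smooth nonnegative functions supported in $[-4,4]$. We require that $m_{l_0}$ vanishes on $[-\frac12,\frac12]$ and is positive for $1\le|t_{l_0}|\le2$, and that the other factors are positive on $[-2,2]$. The sum $\bar m$ of these four products is positive for $1\le|t|\le2$.

With $\tilde m_l(s)=m_l(s/2)/2$, we have
\[
m(t)-2^{-4}m(t/2)=\sum_{\lambda=1}^4\Big(\prod_{l<\lambda}\tilde m_l\Big)(m_\lambda-\tilde m_\lambda)\Big(\prod_{l>\lambda}m_l\Big).
\]
The function $m_\lambda-\tilde m_\lambda$ has integral zero on each half-line. So the $\lambda$th term equals $\partial_\lambda\prod_lv_l(t_l)$, where the $v_l$ are smooth and supported in $[-8,8]$, and $v_{l_0}$ vanishes on $[-\frac12,\frac12]$. For $i=(l_0,\lambda)$ choose $\mu\ne\lambda$ with $l_0\in\{\lambda,\mu\}$, and put
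\[
F_i=v_\lambda v_\mu v_{\nu'},\qquad G_i=t_\mu\,\rho(t_\lambda,t_\mu)\,v_\nu .
\]
Here $\rho$ is smooth, equals $1$ near $\{\frac12\le\max(|t_\lambda|,|t_\mu|)\le8\}$, and is supported in $\{\frac14\le\max(|t_\lambda|,|t_\mu|)\le16\}$. The Jacobian of this pair in $(t_\lambda,t_\mu)$ is $\partial_\lambda\prod_lv_l$. Hence the sum in \eqref{eq:positive} equals
\[
(1-2^{2\theta-4})\sum_k4^{-\theta k}\,\bar m(2^{-k}t)\gtrsim|t|^{-2\theta}.
\]

Now replace each $F_i$ and $G_i$ by its piecewise affine interpolant on a fine regular triangulation of $\R^3$. This gives (a). The gradients converge uniformly as the mesh tends to zero. The $k$th term of \eqref{eq:positive} is supported in $2^{k-3}\le|t|\le2^{k+5}$. So the sum changes by an arbitrarily small multiple of $|t|^{-2\theta}$, and (b) follows.
\end{proof}

\begin{lem}\label{lem:gram}
Let $(u_\tau,w_\tau)$ be finitely many pairs of vectors in $\R^m$ with $\ip{u_\tau,w_\tau}>0$. Then there are a constant $c_0>0$, linear maps $U,W:\R^m\to\R^{2m+1}$, and vectors $g_\tau,g'_\tau\in\R^{2m+1}$ such that $\ip{Uu,Ww}=-c_0\ip{u,w}$ for all $u,w$, and
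\[
g_\tau\perp\operatorname{ran}W,\qquad g'_\tau\perp\operatorname{ran}U,\qquad g_\tau\perp g'_\tau,\qquad Uu_\tau+g_\tau=-(Ww_\tau+g'_\tau)\ne0 .
\]
\end{lem}

\begin{proof}
For $0<\kappa<1$ put $Uu=(u,\kappa u,0)$, $Ww=(-w,\kappa w,0)$ and $c_0=1-\kappa^2$. Define $\alpha_\tau,\alpha'_\tau$ by
\[
\alpha_\tau+\alpha'_\tau=-\kappa(u_\tau+w_\tau),\qquad\alpha_\tau-\alpha'_\tau=-(u_\tau-w_\tau)/\kappa .
\]
As $\kappa\to1$ we have $\ip{\alpha_\tau,\alpha'_\tau}\to\ip{u_\tau,w_\tau}$. Fix $\kappa$ such that all these numbers are positive, and let $\zeta_\tau^2=c_0\ip{\alpha_\tau,\alpha'_\tau}$. The vectors $g_\tau=(\kappa\alpha_\tau,\alpha_\tau,\zeta_\tau)$ and $g'_\tau=(-\kappa\alpha'_\tau,\alpha'_\tau,-\zeta_\tau)$ satisfy the three orthogonality relations and the equation. Finally,
\[
\|Uu_\tau+g_\tau\|^2=-\ip{Uu_\tau+g_\tau,\,Ww_\tau+g'_\tau}=c_0\ip{u_\tau,w_\tau}>0 .\qedhere
\]
\end{proof}

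We now define $\Phi$, and afterwards the symbol.

\paragraph{Step 1: the main components.}
Let $\chi$ be smooth, of compact support, and equal to $1$ on $[-1,1]$. For $k\ge20$ and $n\in\Z^4$ put
\[
a_{i,k}(n)=F_{i,k}(n)\,\chi(2^{-3k/2}n_\nu),\qquad b_{i,k}(n)=G_{i,k}(n)\,\chi(2^{-3k/2}n_{\nu'}).
\]
These functions are finitely supported. For $\iota=(i,r)\in[16]\times\Z/10\Z$, let $a_\iota$ and $b_\iota$ be their sums over all $k\ge20$ with $k\equiv r$. Lemma~\ref{lem:jacobian}(a) implies:
\begin{itemize}
\item[($*$)] Given $\iota$ and $n$, there is at most one $k\equiv r$ for which $a_{i,k}$ or $b_{i,k}$ is nonzero somewhere within distance $3$ of $n$. If both are, then $2^{k-4}\le|n|\le2^{k+6}$, and both factors $\chi$ equal $1$ within distance $3$ of $n$.
\end{itemize}
Let $D_lf(n)=f(n+e_l)-f(n)$ and $\bar D_lf(n)=f(n)-f(n-e_l)$. Define
\[
\Ac_\iota a=(D_\lambda a,\,D_\mu a),\qquad\Bc_\iota b=(\bar D_\mu b,\,-\bar D_\lambda b).
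\]
The adjoint of $\bar D_l$ is $-D_l$, and the $D_l$ commute. Hence
\begin{equation}\label{eq:null}
\sum_n\ip{\Ac_\iota a(n),\Bc_\iota b(n)}=0\quad\text{for all finitely supported $a,b$.}
\end{equation}

Say that a function \emph{vanishes near} $n$ if it vanishes at all sites of the cube $n+[-1,1]^4$. Define $\R^2$-valued components
\[
s_\iota(n)=-\Ac_\iota a_\iota(n)\,1\{b_\iota\text{ vanishes near }n\},\qquad s'_\iota(n)=-\Bc_\iota b_\iota(n)\,1\{a_\iota\text{ vanishes near }n\},
\]
and put
\begin{equation}\label{eq:uw}
u=(\Ac_\iota a_\iota+s_\iota)_\iota,\qquad w=(\Bc_\iota b_\iota+s'_\iota)_\iota .
\end{equation}
If either $a_\iota$ or $b_\iota$ vanishes near $n$, then $u_\iota(n)=w_\iota(n)=0$. So by ($*$),
\begin{equation}\label{eq:size}
\|u(n)\|+\|w(n)\|\lesssim(1+|n|)^{-\theta}.
\end{equation}

\paragraph{Step 2: finitely many types.}
Choose a finite union $\mathcal W$ of hyperplanes, including $t_l=\pm1$ and $t_l=\pm2$, such that all $F_{i,j}$ and $G_{i,j}$ with $|j|\le6$ are affine on each cell of its complement. Call $\{2^\ell\le|n|<2^{\ell+1}\}$ the $\ell$th \emph{shell}. A site $n$ of this shell is \emph{good} if $\ell\ge26$ and the cube $n+[-1,1]^4$ does not meet $2^\ell\mathcal W$. All but $O(2^{3\ell})$ sites of the shell are good. The \emph{type} of a good site consists of the cell containing $2^{-\ell}n$ and the residue of $\ell$ modulo $10$. There are finitely many types.

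Let $n$ be a good site of the $\ell$th shell. By ($*$), only scales with $|k-\ell|\le6$ contribute to $u(n)$ and $w(n)$. At these scales, $a_{i,k}$ and $b_{i,k}$ agree on the cube around $n$ with the affine functions $F_{i,k}$ and $G_{i,k}$. An affine function vanishes near $n$ only if it is zero. If both affine functions are nonzero for some $k\equiv r$, then
\[
u_\iota(n)=(\partial_\lambda F_{i,k},\partial_\mu F_{i,k})(n),\qquad w_\iota(n)=(\partial_\mu G_{i,k},-\partial_\lambda G_{i,k})(n).
\]
Otherwise both vectors are zero. It follows that
\begin{equation}\label{eq:type}
(u(n),w(n))=2^{-\theta\ell}(u_\tau,w_\tau),
\end{equation}
where $(u_\tau,w_\tau)$ depends only on the type $\tau$ of $n$. Moreover, $\ip{u(n),w(n)}$ is the value at $n$ of the sum \eqref{eq:positive}, and this sum is constant in a neighborhood of $n$. Hence $\ip{u_\tau,w_\tau}>0$ for every type that occurs.

For each such type define two more components. Put $\gamma_\tau(n)=\gamma'_\tau(n)=2^{-\theta\ell}$ if $n$ is a good site of type $\tau$ in the $\ell$th shell, and let both be zero otherwise. Let
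\[
\Phi=(a,s,\gamma;\ b,s',\gamma'),
\]
where $a,s,\gamma$ are of the first kind and $b,s',\gamma'$ are of the second kind.

\paragraph{Step 3: the symbol.}
Apply Lemma~\ref{lem:gram} to the pairs $(u_\tau,w_\tau)$. For an arbitrary configuration $\Psi$ with the same list of components as $\Phi$, denoted by the same letters, define $u$ and $w$ by \eqref{eq:uw}. Put
\[
L\Psi=Uu+\sum_\tau\gamma_\tau g_\tau+Ww+\sum_\tau\gamma'_\tau g'_\tau .
\]
This is a translation-invariant linear operator of finite range. For finitely supported $\Psi$ define
\[
\Ec(\Psi)=\sum_n\|L\Psi(n)\|^2+\Ec_0(\Psi).
\]
Here $\Ec_0$ is a sum of one term for each scalar component. The term for $a_\iota$ is $\|D_\nu a_\iota\|^2+\sum_{l,l'}\|D_lD_{l'}a_\iota\|^2$, with $\ell^2$ norms. The term for $b_\iota$ is the same with $\nu'$ in place of $\nu$. The term for any other component $f$ is $\sum_l\|D_lf\|^2$.

The form $\Ec$ corresponds to the matrix $p=\hat L^*\hat L+p_0$. The matrix $p_0$ is diagonal, and each entry is comparable to $|\xi|^2$ or to $\xi_l^2+|\xi|^4$ for some $l$. The reciprocals of these functions are integrable in dimension four, and $p^{-1}\preceq p_0^{-1}$. So $p$ is the symbol of a CAR.

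\paragraph{Step 4: there are no edges.}
The form $\Ec_0$ does not couple different components. By Lemma~\ref{lem:gram} and \eqref{eq:null}, the part of $\Ec$ that couples the two kinds is
\[
-2c_0\sum_{n,\iota}\Big(\ip{\Ac_\iota a_\iota,s'_\iota}+\ip{s_\iota,\Bc_\iota b_\iota}+\ip{s_\iota,s'_\iota}\Big)(n)+2\sum_n\sum_{\tau\ne\tau'}\ip{g_\tau,g'_{\tau'}}\,\gamma_\tau(n)\gamma'_{\tau'}(n).
\]
So an edge between the two kinds has one of the following forms, where $|n-n'|\le1$:
\[
s'_\iota(n)\sim a_\iota(n'),\qquad s_\iota(n)\sim b_\iota(n'),\qquad s_\iota(n)\sim s'_\iota(n),\qquad\gamma_\tau(n)\sim\gamma'_{\tau'}(n)\ \ (\tau\ne\tau').
\]
The configuration $\Phi$ vanishes at one end of each such edge. Indeed, if $s_\iota(n)\ne0$, then $b_\iota$ vanishes near $n$, and so $s'_\iota(n)=0$ as well. If $s'_\iota(n)\ne0$, then $a_\iota$ vanishes near $n$. Finally, a site has at most one type. This proves (i).

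\paragraph{Step 5: $\Phi$ has finite energy.}
We split each component into finitely supported pieces, one for each scale $R=2^k$, and estimate $\Ec_0$ on each piece.

The function $a_{i,k}$ is supported on $O(R^{9/2})$ sites. Its first and second differences that involve $D_\nu$ are $O(R^{-\theta-1/2})$. Its other second differences are $O(R^{-\theta})$. They vanish except within a bounded distance of the walls between the affine pieces of $F_{i,k}$, that is, except on $O(R^2\cdot R^{3/2})$ sites. So this piece contributes $O(R^{7/2-2\theta})=O(R^{-1/4})$. The same holds for $b_{i,k}$.

The corresponding piece of $s_\iota$ is $-\Ac_\iota a_{i,k}$ times an indicator. Its first differences are bounded by second differences of $a_{i,k}$, plus $O(R^{-\theta})$ at the sites where $\Ac_\iota a_{i,k}\ne0$ and the indicator changes. By ($*$), these sites satisfy $|n|\lesssim R$ and lie within a bounded distance of a wall of $G_{i,k}$. There are $O(R^3)$ of them. So this piece also contributes $O(R^{-1/4})$, and the same holds for $s'_\iota$.

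The restriction of $\gamma_\tau$ or $\gamma'_\tau$ to the $k$th shell is $R^{-\theta}$ times the indicator of a set with $O(R^3)$ boundary sites. It contributes $O(R^{3-2\theta})$.

These bounds decay geometrically in $k$. Hence the Fourier transforms of the pieces are summable in $L^2(p_0)$. This space embeds in $L^1$, so the sum $\hat\Phi$ has Fourier coefficients $\Phi$, and $\int\hat\Phi^*p_0\hat\Phi<\infty$.

At good sites $L\Phi=0$, by \eqref{eq:type} and Lemma~\ref{lem:gram}. At the other sites $\gamma=\gamma'=0$, so \eqref{eq:size} gives
\[
\sum_n\|L\Phi(n)\|^2\lesssim\sum_{\ell\ge0}2^{(3-2\theta)\ell}<\infty .
\]
Thus $\hat L\hat\Phi\in L^2$, and $\Phi\in\Dc$ by Lemma~\ref{lem:spectral}.

\paragraph{Step 6: $\Phi_A$ has infinite energy.}
At a good site of type $\tau$ in the $\ell$th shell, $L\Phi_A=2^{-\theta\ell}(Uu_\tau+g_\tau)$. The finitely many vectors $Uu_\tau+g_\tau$ are nonzero. Therefore
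\[
\sum_n\|L\Phi_A(n)\|^2\gtrsim\sum_{\ell\text{ large}}2^{(4-2\theta)\ell}=\infty .
\]
Every $\Psi\in\Dc$ has $L\Psi\in\ell^2$, so $\Phi_A\notin\Dc$. This proves (ii). The CAR is entangled, and Lemma~\ref{lem:nn} completes the proof. \qed

\appendix
\section{Proofs of auxiliary results}

\subsection{Proof of Lemma~\ref{lem:spectral}}\label{app:spectral}

The map $\sum_vc_vx_v\mapsto\hat c$ is an isometry into the real Hilbert space of functions $b$ with $b(-\xi)=\overline{b(\xi)}$ and $\int b^*p^{-1}b<\infty$. For such $b$, the function $p^{-1}b$ is integrable by the Cauchy--Schwarz inequality. Its Fourier coefficients are the inner products of $b$ with the images of the $x_v$. Hence the isometry extends to a bijection from $\Hil$, and the profile of $b$ has Fourier transform $p^{-1}b$. Substituting $b=p\hat\phi$ gives the descriptions of $\Dc$ and of the norm.

For $v=(m,j)$, let $y_v$ correspond to $e^{-\ii m\cdot\xi}$ times the $j$th column of $p$. Its profile is the indicator of $v$, and the Gram matrix of the $y_v$ is as stated. Since $p$ is bounded, every $b$ as above lies in $L^2$, and its inner products with the $y_v$ are its Fourier coefficients. So the $y_v$ have dense span. \qed

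\subsection{Proof of Lemma~\ref{lem:nn}}\label{app:nn}

Let $G$ be the PCG of an entangled CAR, and put $A_0=\supp\Phi_A$ and $B_0=\supp\Phi_B$.

\paragraph{Drawing the graph.}
Draw $G$ periodically in $\R^4$ as follows. Place the nodes at rational points. Attach to each node $v$ two short segments, in the directions $e_1$ and $-e_1$, so that the segments of different nodes are disjoint. An edge $vu$ leaves $v$ along the first segment if $u$ is of the first kind, and along the second segment otherwise. The same rule applies at $u$. Join the far ends of the two segments by a polygonal arc with rational vertices. There are finitely many edges up to translation, and the dimension exceeds two. So by general position we can arrange that these arcs meet each other, and the short segments, only at common endpoints.

Multiply the drawing by a large integer $K$ that clears all denominators. Keep the short segments, and replace each arc by a lattice path within a bounded distance of it. Every edge is now a nearest-neighbor path of length at least two. Let $A$ consist of the positions of the nodes of $A_0$, together with the interior sites of the edges that have an end in $A_0$. Define $B$ from $B_0$ in the same way.

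By (i), an edge with an end in $A_0$ has no end in $B_0$. If it shares an end with an edge that has an end in $B_0$, then the shared node lies in neither set, and the two other ends are of different kinds. The two edges then leave the shared node in opposite directions and do not meet again. Disjoint pieces of the drawing are at distance $\gtrsim K$ after scaling. Hence, for large $K$, the sets $A$ and $B$ are disjoint and contain no pair of nearest neighbors, one from each.

\paragraph{Subdividing the edges.}
Orient the edges periodically. For an edge $uv$ drawn with length $\ell$, add variables $\zeta_1,\dots,\zeta_{\ell-1}$ at its interior sites. For a configuration $\Psi$ of the old variables, put $\zeta_0=\Psi_u$ and $\zeta_\ell=-\sign(\Gamma_{uv})\Psi_v$. For each edge, add to the energy the term
\[
|\Gamma_{uv}|\Big(\ell\sum_{j=0}^{\ell-1}(\zeta_{j+1}-\zeta_j)^2-(\zeta_\ell-\zeta_0)^2\Big)=|\Gamma_{uv}|\,\ell\sum_{j=0}^{\ell-1}(\tilde\zeta_{j+1}-\tilde\zeta_j)^2,
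\]
where $\tilde\zeta$ is $\zeta$ minus the linear interpolant of $\zeta_0$ and $\zeta_\ell$.

The left side cancels the term $2\Gamma_{uv}\Psi_u\Psi_v$, so the new energy couples only variables at neighboring sites. The right side is positive definite in $\tilde\zeta_1,\dots,\tilde\zeta_{\ell-1}$. The change of variables from $\zeta$ to $\tilde\zeta$ has finite range, and so does its inverse. Hence the new energy comes from a symbol $p'$, and its space of profiles is
\[
\Dc'=\{(\Psi,\zeta):\ \Psi\in\Dc,\ \tilde\zeta\in\ell^2\}.
\]
Extend $\Phi$ by linear interpolation to $\Phi'\in\Dc'$. Then $\Phi'$ is supported on variables located in $A\cup B$. Its restriction to the variables located in $A$ equals $\Phi_A$ on the old variables, so this restriction is not in $\Dc'$.

\paragraph{Restoring translation invariance.}
The variable with label $o$ in the period cell $n$ is located at a site $Kn+z_o$. Let $\Lambda(\xi)=\operatorname{diag}(e^{-\ii z_o\cdot\xi})$. Then $\Lambda(\xi)p'(K\xi)\Lambda(\xi)^*$ is a nearest-neighbor symbol. Its CAR consists of $K^4$ independent copies of the field with symbol $p'$, translated by the points of $\{0,\dots,K-1\}^4$.

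Put $\Phi'$ on the untranslated copy and zero on the others. This is a profile that vanishes at all sites of $C=\Z^4\setminus(A\cup B)$, and its restriction to the sites of $A$ is not a profile. By Proposition~\ref{prop:markov}(b), $X_A$ and $X_B$ are not conditionally independent given $X_C$. \qed

\end{document}
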